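# Dynamic Regret of Online Caching: A Monotone Potential Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou *et al.* bound the dynamic regret of gradient-based caching for every non-increasing stepsize, and deduce that their Nearly Optimal Cache (NOC) policy has regret $O(T^{(1+\delta)/2})$ against competitors of path-length $O(T^\delta)$. This paper proves both statements with one telescoping sum. Earlier proofs estimate two correction sums, one for the changing stepsize and one for the moving competitor. We use a potential that is non-decreasing in time, so that neither sum arises. The proof gives the general bound with exactly its stated constants when the path-length is measured in $\ell_1$. An explicit trace shows that this bound is false in every other $\ell_p$ norm. The rate of NOC holds in all of them, with constants independent of the number of contents.**

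***Index Terms*—Dynamic regret, online caching, potential function.**

## I. Introduction

We first recall the result to be proved, then review its closest proofs, and lastly explain what we do differently.

### A. Background and Motivation

When content popularity drifts, it is natural to compare a cache with a competitor that may change its own contents. Zhou *et al.* [1] make this comparison for projected gradient ascent with capacity $C$, gradients of norm at most $G$, and non-increasing stepsizes $\eta_t$. Their general bound [1, Thm. 3] reads

$$\text{DA-Regret}_T\le \frac{C}{\eta_T}+\frac{V(T)}{2\eta_T}+\frac{G^2}{2}\sum_{t=1}^T\eta_t, \tag{1}$$

where $V(T)$ is the path-length of the competitor, in a norm that is left unspecified. Their guarantee for NOC [1, Thm. 4] follows by substituting its stepsize. We seek a proof that keeps the arbitrary stepsizes, the concave utilities and the constants of (1), with as little bookkeeping as possible.

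### B. Most Related Work

Table I compares the available arguments. A *correction sum* is a sum, other than $\sum_t\eta_t$, that must be estimated because the distance terms do not telescope.

**TABLE I. Comparison With Earlier Proofs**

| Proof | Varying stepsize | Correction sums | Constants of (1) |
|---|---|---|---|
| Constant stepsize [2]–[5] | ✗ | 1 | ✗ |
| Varying stepsize [6]–[8] | ✓ | 2 | ✗ |
| Original [1] | ✓ | 2 | stated, with a gap |
| This paper | ✓ | 0 | ✓ |

*Constant-stepsize proofs* go back to Zinkevich [2] and have short modern forms [3, Thm. 1], [4, Thm. 10.1], [5, Thm. 14.2]. They do not cover the decreasing stepsize of NOC.

*Varying-stepsize proofs*, due to Hall and Willett [6], Zhao *et al.* [7], and Gokcesu and Kozat [8], are the closest to ours and the simplest we know for this setting. They already imply the rate of NOC, although their bounds do not give the coefficient of $V(T)$ in (1).

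*The original proof* [1, App. A] has the same outline. Its estimate for the competitor's movement uses $\|a-y\|^2-\|b-y\|^2\le\|a-b\|^2$, which fails for $y=0$ and $a=2b\neq0$. We use no result of [1].

### C. Methodology and Contributions

The usual potential is the squared distance to the competitor, divided by $2\eta_t$. A smaller stepsize and a move of the competitor can each increase it, and both increases must be paid for. We instead subtract the squared distance from a budget that contains the path-length travelled so far. The resulting potential is a product of two nonnegative, non-decreasing factors, so both changes act in our favor. Our contributions are as follows.

▷ We prove (1) for the $\ell_1$ path-length with a single telescoping sum and deduce the rate of NOC. The whole proof of (1) is Appendix A.

▷ We show that the same argument handles all $\ell_p$ path-lengths and the number of replacements.

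▷ We show that the coefficient $1/2$ of $V(T)$ is optimal in $\ell_1$ and invalid in $\ell_p$ for $p>1$.

Section II fixes the model, and Section III gives the potential and the bounds. Section IV examines sharpness, Section V discusses related ideas, and Section VI concludes.

## II. Problem Formulation

### A. System Model

A cache of capacity $C>0$ serves $N$ contents. Its state lies in

$$\mathcal K_C=\{y\in[0,1]^N:\mathbf 1^\top y\le C\}.$$

We write $\|\cdot\|$ for the Euclidean norm. Every $y\in\mathcal K_C$ satisfies $\|y\|^2\le\|y\|_1\le C$.

In round $t$ the state $y_t$ earns $f_t(y_t)$, where $f_t$ is concave on $\mathcal K_C$. Let $g_t$ be a gradient or supergradient of $f_t$ at $y_t$, with $\|g_t\|\le G$. The hit rate is the case $f_t(y)=x_t^\top y$ for a one-hot request $x_t$, where $G=1$.

### B. Dynamic Regret

For a competitor $u_1,\dots,u_T\in\mathcal K_C$ and $1\le p\le\infty$, define

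$$\text{DA-Regret}_T=\sum_{t=1}^T\big(f_t(u_t)-f_t(y_t)\big),\qquad V_p(t)=\sum_{s=1}^{t-1}\|u_{s+1}-u_s\|_p .$$

Our bounds hold for every competitor, and hence for the best dynamic policy in hindsight within any path-length budget. As in [1], regret is measured on the fractional states $y_t$, before any rounding.

### C. Caching Policy

Starting from any $y_1\in\mathcal K_C$, the policy sets

$$y_{t+1}=\Pi(y_t+\eta_tg_t), \tag{2}$$

where $\Pi$ is the Euclidean projection onto $\mathcal K_C$. NOC is the case $y_1=0$ and $\eta_t=t^{-(1-\delta)/2}$, with $\delta\in[0,1)$.

We need one standard property of projections [9]:

$$\|\Pi(z)-u\|\le\|z-u\|\qquad(z\in\mathbb R^N,\ u\in\mathcal K_C). \tag{3}$$

Indeed, $\Pi(z)$ is the point of the segment $[\Pi(z),u]$ nearest to $z$. Hence $(z-\Pi(z))^\top(u-\Pi(z))\le0$, and expanding $\|z-u\|^2$ gives (3).

## III. Monotone Potential Analysis

This section introduces the potential, states the bounds it yields, and compares the argument with the usual one.

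### A. The Potential

For $y\in\mathcal K_C$ and $1\le t\le T$, let

$$
\begin{aligned}
\Phi_t(y)&=\frac{2C+V_1(t)-\|y\|^2-(\mathbf 1-2y)^\top u_t}{2\eta_t}\\
&=\frac{2C+V_1(t)-u_t^\top(\mathbf 1-u_t)-\|y-u_t\|^2}{2\eta_t}.
\end{aligned}\tag{4}
$$

The two forms agree on expanding the square. In the first, the coefficients of $u_t$ lie in $[-1,1]$, so the growth of $V_1(t)$ covers any move of the competitor. In the second, $y$ appears only through its distance to $u_t$, which is what a gradient step controls.

### B. Analysis of Dynamic Regret

*1) General Bound:* The first theorem is [1, Thm. 3], with the norm specified.

**Theorem 1 (General bound).** *For any stepsizes $\eta_1\ge\eta_2\ge\dots>0$, any $T\geq1$ and any competitor, policy (2) satisfies*

$$\text{DA-Regret}_T\le \frac{C}{\eta_T}+\frac{V_1(T)}{2\eta_T}+\frac{G^2}{2}\sum_{t=1}^T\eta_t .$$

See Appendix A for the proof.

*2) Regret of NOC:* Substituting the stepsize gives [1, Thm. 4].

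**Theorem 2 (Dynamic regret of NOC).** *For any $\delta\in[0,1)$, any $T\geq1$ and any competitor,*

$$\text{DA-Regret}_T(\mathrm{NOC})\le\Big(C+\frac{V_1(T)}2\Big)T^{(1-\delta)/2}+\frac{G^2}{1+\delta}\,T^{(1+\delta)/2}.$$

*In particular, if the path-length in any fixed norm is $O(T^\delta)$, then the regret is at most $O(T^{(1+\delta)/2})$.*

See Appendix B for the proof.

*3) Other Measures of Movement:* Converting another norm to $\ell_1$ can cost a factor that depends on $N$. A small change of potential avoids this. Let

$$E(t)=\sum_{s=1}^{t-1}\max_{z\in\mathcal K_C}z^\top(u_s-u_{s+1}).$$

**Theorem 3 (Other path-lengths).** *Under the assumptions of Theorem 1,*

$$\text{DA-Regret}_T\le\frac{C+E(T)}{\eta_T}+\frac{G^2}{2}\sum_{t=1}^T\eta_t .$$

*Moreover, $E(T)\le C^{1-1/p}V_p(T)$ for every $p\in[1,\infty]$. If the competitor stores only whole contents, then $E(T)$ is at most its number of evictions.*

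See Appendix C for the proof. The rate of NOC therefore holds for each of these measures, with no dependence on $N$. For the Euclidean path-length, the middle term of (1) becomes $\sqrt C\,V_2(T)/\eta_T$.

### C. Comparison With Previous Proofs

*1) The Usual Argument:* We share with [2]–[8] the one-step inequality, which is (6) below. From there, a varying-stepsize proof sets $d_t=\|y_t-u_t\|^2$ and, up to indexing, regroups the distance terms as

$$
\begin{aligned}
\sum_{t=1}^T\frac{d_t-\|y_{t+1}-u_t\|^2}{2\eta_t}
\le\frac{d_1}{2\eta_1}&+\sum_{t=2}^T\Big(\frac1{2\eta_t}-\frac1{2\eta_{t-1}}\Big)d_t\\
&+\sum_{t=2}^T\frac{d_t-\|y_t-u_{t-1}\|^2}{2\eta_{t-1}} .
\end{aligned}
$$

It bounds $d_t$ by the squared diameter and telescopes the first sum on the right. It then applies a Lipschitz estimate to the second sum, replaces each $\eta_{t-1}$ by $\eta_T$, and collects the pieces. For $C\geq1$, the $\ell_1$-Lipschitz constant of the squared distance on $\mathcal K_C$ can be as large as $2$. This route thus gives $V_1(T)/\eta_T$, twice the term in (1).

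*2) The Monotone Argument:* We also need a size bound and a Lipschitz bound, but only to check that $0\le\Phi_t\le\Phi_{t+1}$. The regrouping, both correction sums and the second telescoping disappear, and so does the factor $2$.

*Remark:* The shortening is not special to caching. On any closed convex set of diameter $D$, the potential $\big(D^2+2DV_2(t)-\|y-u_t\|^2\big)/(2\eta_t)$ is nonnegative and non-decreasing, because $\|y-u\|^2$ is $2D$-Lipschitz in $u$. Appendix A then gives the known bound $(D^2/2+DV_2(T))/\eta_T+\frac{G^2}2\sum_t\eta_t$ of [7], [8].

## IV. Evaluation on an Alternating Trace

We test (1) on a trace whose regret can be computed exactly.

### A. Setup

Take $N=2$, $C=1$, the hit rate, $y_1=0$, and $\eta_t=1/m$ for a positive integer $m$. The trace has $m+1$ blocks of $2m$ requests, which ask alternately for content 1 and content 2. The competitor always stores the requested content. It makes $m$ replacements, so $V_p(T)=2^{1/p}m$.

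### B. Results

**Theorem 4 (Sharpness).** *On this trace, $\text{DA-Regret}_T=m^2+m+\frac12$. Consequently, if (1) holds in general with middle term $c\,V_p(T)/\eta_T$, then $c\ge2^{-1/p}$.*

See Appendix D for the proof. Thus $c=1/2$ is optimal for $p=1$ and impossible for $p>1$. Table II gives a numerical instance.

**TABLE II. Bounds for $m=10$, Where the Regret Is $110.5$**

| Meaning of $V(T)$ | Right side of (1) | Valid bound |
|---|---|---|
| $\ell_1$ path-length | 121 | 121 (Theorem 1) |
| $\ell_2$ path-length | 91.7 (violated) | 162.4 (Theorem 3) |
| Number of replacements | 71 (violated) | 121 (Theorem 3) |

## V. Related Work

### A. Caching and Tracking

Paschos *et al.* [10] introduced online gradient ascent as a caching policy and bounded its static regret. Path-length bounds for projected updates go back to Herbster and Warmuth [11] and Zinkevich [2]. Recently, Wang *et al.* [12] gave a simple reduction from dynamic to switching regret. It applies to learners run on surrogate losses, whereas our subject is the fixed policy (2).

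### B. Potential Methods

The ingredients of our proof have precedents.

*1) Amortization:* Charging a competitor's moves to a potential is classical in competitive analysis [13]. Bansal and Gupta [9] treat gradient methods systematically by potentials, using a fixed reference point.

*2) Monotonicity:* In dual averaging [14], a nonnegative regularizer makes a change of stepsize contribute with a favorable sign. We arrange the same effect for projected gradient steps, and let it absorb the competitor's movement as well.

*3) Linearity in the Competitor:* Zinkevich [2] already expands the square to isolate a term linear in $u_t$. The quantity $\|y\|^2+(\mathbf 1-2y)^\top u$ in (4) is the expected Brier score [15] of the forecasts $y^i$ for events of probabilities $u^i$. Cesa-Bianchi *et al.* [16] use the logarithmic score similarly for fixed share, with a one-sided variation akin to $E(T)$.

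Our contribution is to combine these ingredients in the single monotone potential (4).

## VI. Conclusion

The dynamic regret guarantees of [1] follow from one gradient-step inequality and one monotone potential. The general bound holds with its stated constants for the $\ell_1$ path-length, and for no other $\ell_p$ path-length. The $O(T^{(1+\delta)/2})$ rate of NOC holds for all of them.

## Appendix: Proofs

### A. Proof of Theorem 1

*Proof:* Fix $y\in\mathcal K_C$ and consider the first numerator in (4). The entries of $\mathbf 1-2y$ lie in $[-1,1]$, so

$$\|y\|^2+(\mathbf 1-2y)^\top u_t\le 2C,\qquad(\mathbf 1-2y)^\top(u_{t+1}-u_t)\le\|u_{t+1}-u_t\|_1 .$$

The numerator is therefore nonnegative and non-decreasing in $t$, and so is $1/\eta_t$. With $\Phi_0=0$, we get

$$\Phi_0(y)\le\Phi_1(y)\le\dots\le\Phi_T(y). \tag{5}$$

By (3) and the concavity inequality $f_t(u_t)-f_t(y_t)\le g_t^\top(u_t-y_t)$,

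$$
\begin{aligned}
\|y_{t+1}-u_t\|^2&\le\|y_t+\eta_tg_t-u_t\|^2\\
&\le\|y_t-u_t\|^2-2\eta_t\big(f_t(u_t)-f_t(y_t)\big)+\eta_t^2G^2 .
\end{aligned}\tag{6}
$$

Divide by $2\eta_t$, and use the second form in (4) and then (5):

$$f_t(u_t)-f_t(y_t)-\frac{\eta_tG^2}2\le\Phi_t(y_{t+1})-\Phi_t(y_t)\le\Phi_t(y_{t+1})-\Phi_{t-1}(y_t).$$

Summed over $t=1,\dots,T$, the right side telescopes to $\Phi_T(y_{T+1})$. By the second form in (4), this is at most $(2C+V_1(T))/(2\eta_T)$. ∎

### B. Proof of Theorem 2

*Proof:* Apply Theorem 1 with $1/\eta_T=T^{(1-\delta)/2}$ and

$$\sum_{t=1}^T\eta_t\le\int_0^Ts^{-(1-\delta)/2}\,ds=\frac{2}{1+\delta}\,T^{(1+\delta)/2}.$$

The last assertion follows because all norms on $\mathbb R^N$ are equivalent. ∎

### C. Proof of Theorem 3

*Proof:* Replace (4) by

$$\Phi_t(y)=\frac{C-\|y\|^2+2\big(E(t)+y^\top u_t\big)}{2\eta_t}=\frac{C+\|u_t\|^2+2E(t)-\|y-u_t\|^2}{2\eta_t}.$$

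The terms $C-\|y\|^2$, $E(t)$ and $y^\top u_t$ are nonnegative, and $E(t)+y^\top u_t$ is non-decreasing by the definition of $E$. Hence (5) holds. The rest of Appendix A applies unchanged and ends with $\Phi_T(y_{T+1})\le(C+E(T))/\eta_T$.

If $1/p+1/q=1$, then every $z\in\mathcal K_C$ has $\|z\|_q\le C^{1/q}$, since its entries lie in $[0,1]$ and sum to at most $C$. Hölder's inequality gives $E(T)\le C^{1-1/p}V_p(T)$. For $u_s,u_{s+1}\in\{0,1\}^N$, the product $z^\top(u_s-u_{s+1})$ is at most the number of entries that drop from $1$ to $0$. ∎

### D. Proof of Theorem 4

*Proof:* The competitor earns $1$ in every round. In the first block, the state moves from $(0,0)$ to $(1,0)$ in steps of $1/m$ and stays there. The regret of this block is $\sum_{j=0}^{m-1}(1-j/m)=(m+1)/2$.

Each later block starts at the vertex of the content that is not requested. A step adds $1/m$ to the requested coordinate, and the projection onto the edge $y^1+y^2=1$ subtracts $1/(2m)$ from both coordinates. The state therefore reaches the other vertex in exactly $2m$ steps, with regret $\sum_{j=0}^{2m-1}(1-j/(2m))=m+\frac12$. The total is

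$$\frac{m+1}2+m\Big(m+\frac12\Big)=m^2+m+\frac12 .$$

The proposed bound equals $m+c\,2^{1/p}m^2+(m+1)$. Letting $m\to\infty$ forces $c\,2^{1/p}\ge1$. ∎
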